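\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\ldim}{\underline{\dim}}
\newcommand{\udim}{\overline{\dim}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\begin{document}

\title{Entropy of the Mixture of Sources\\ from the Gibbs Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Suppose that sources with distributions $\mu_k$ are mixed with probabilities $a_k$, and that a lossy code may use only cells contained in members of a given family $\cQ$ of measurable sets. Let $H(\mu;\cQ)$ be the infimum of the Shannon entropies of such codes. \'Smieja and Tabor proved that the entropy of a finite mixture lies between $\sum_k a_kH(\mu_k;\cQ)$ and
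$$
\sum_k a_kH(\mu_k;\cQ)-\sum_k a_k\log_2 a_k.
$$
Their proof introduces a weighted entropy and identifies it with $H$ by a majorization theorem for infinite sequences.

We give a short direct proof. Each point is coded by the source which gives its cell the largest weight, and one application of the Gibbs inequality bounds the entropy of the resulting alphabet. The proof holds on every measurable space, for every $\cQ$, and for countable as well as finite mixtures.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} entropy of C. E. Shannon \cite{Sh} measures the cost of describing a discrete source exactly. A general source can be described only up to some error, and one then minimises the entropy over all partitions into sufficiently small cells. This idea underlies the entropy dimension of A. R\'enyi \cite{Re} and the $\varepsilon$-entropy of E. C. Posner, E. R. Rodemich and H. Rumsey \cite{PRR}.

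\subsection{Motivation}

M. \'Smieja and J. Tabor \cite{ST} specify the permitted error by an arbitrary family $\cQ$ of measurable sets. A partition, or coding alphabet, is $\cQ$-acceptable if each of its cells lies in a member of $\cQ$. The entropy $H(\mu;\cQ)$ of a probability measure $\mu$ is the infimum of the entropies of such partitions (see Section \ref{sec:def}). They posed and solved the following problem.

\begin{problem}
A source draws an index $k$ with probability $a_k$ and then emits a signal with distribution $\mu_k$. How far can $H(\sum_k a_k\mu_k;\cQ)$ be from the average $\sum_k a_kH(\mu_k;\cQ)$?
\end{problem}

\begin{observation}
An encoder who is told $k$ can send $k$ and then use a good alphabet for $\mu_k$. On average this costs the entropy of $(a_k)$ plus the mean entropy of the alphabets. However, the signal does not in general determine $k$, so this scheme is not a partition of the signal space.
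\end{observation}

The difficulty is thus to obtain the same cost from a partition.

\subsection{Main Results}

Put $\sh(t):=-t\log_2t$. We prove in Theorem \ref{thm:main} that, for any $\cQ$ and any finite or countable mixture $\mu=\sum_k a_k\mu_k$ of probability measures,
\begin{align}
H(\mu;\cQ)&\geq\sum_k a_kH(\mu_k;\cQ), \label{eq:lower}\\
H(\mu;\cQ)&\leq\sum_k a_kH(\mu_k;\cQ)+\sum_k\sh(a_k). \label{eq:upper}
\end{align}
For finite mixtures this is the main theorem of \'Smieja and Tabor \cite[Theorem III.1]{ST}.

Inequality \eqref{eq:lower} is the concavity of entropy, and the work lies in \eqref{eq:upper}. The proof in \cite{ST} defines a weighted entropy, which admits random codes, and estimates it on convex combinations. It then shows that the weighted entropy equals $H$, by sorting the sets of a random code and comparing partial sums. This last step needs the Hardy--Littlewood--P\'olya theorem, extended to infinite sequences in an appendix. The later treatments of R\'enyi and Tsallis entropies \cite{ST2,Sm} take the same route.

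Our proof lets the encoder choose $k$ for itself, as the index under which the observed signal is cheapest to describe. This is a deterministic code, and at every point it is no more expensive than the code which knows the true index. The whole estimate is the chain \eqref{eq:chain} below. It needs no weighted entropy, sorting or majorization, and the only inequality it borrows is $\ln t\leq t-1$.

\begin{remark}
The ingredients are not new. The Gibbs inequality is standard \cite[Section 2.6]{CT}. Choosing the cheapest codeword and then refitting the code lengths is the basic step of entropy-constrained quantization, due to P. A. Chou, T. Lookabaugh and R. M. Gray \cite{CLG}. The merging of codebooks designed for the components of a mixture is also familiar in that theory; see \cite{GLL}. On finite sets, a related likelihood description of minimum entropy covers and colourings appears in \cite{CFJ}. Finally, \cite[Proposition II.2]{ST} already gives priority to heavier sets, and \cite{ST3} analyses a related reduction of partitions by an exchange argument. Our contribution is the direct derivation of \eqref{eq:upper} from the Gibbs inequality, which we have not seen elsewhere.
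\end{remark}

\section{Entropy and Code Lengths} \label{sec:def}

Throughout, $(X,\Sigma)$ is a measurable space and $\log$ means $\log_2$. We use the conventions $-\log0=\infty$, $0\cdot\infty=0$ and $\inf\emptyset=\infty$; in particular $\sh(0)=0$. All series and integrals in the proofs have nonnegative terms, so they may be rearranged freely and may be infinite.

\subsection{Shannon Entropy and Acceptable Alphabets}

The definitions are those of \cite{ST}. Let $\mu$ be a probability measure on $(X,\Sigma)$.

\begin{definition}
A \emph{$\mu$-partition} is a countable family $\cP\subset\Sigma$ of pairwise disjoint sets whose union has $\mu$-measure one. Its \emph{entropy} is
\begin{equation}
h(\mu;\cP):=\sum_{P\in\cP}\sh(\mu(P)).
\end{equation}
\end{definition}

\begin{definition}
Let $\cQ\subset\Sigma$. We call $\cP$ \emph{$\cQ$-acceptable}, and write $\cP\prec\cQ$, if each member of $\cP$ is contained in a member of $\cQ$. We put
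\begin{equation}
H(\mu;\cQ):=\inf\{h(\mu;\cP):\cP\prec\cQ\text{ is a $\mu$-partition}\}.
\end{equation}
\end{definition}

\subsection{The Gibbs Inequality}

One may think of $-\log w(P)$ below as the length of a codeword for $P$. We include the usual proof, arranged to allow infinite entropy.

\begin{proposition} \label{prop:gibbs}
If $\cP$ is a $\mu$-partition and $w:\cP\to[0,1]$ satisfies $\sum_{P\in\cP}w(P)\leq1$, then
\begin{equation}
h(\mu;\cP)\leq\sum_{P\in\cP}-\mu(P)\log w(P).
\end{equation}
\end{proposition}

\begin{IEEEproof}
For $p,q\in[0,1]$ we have
$$
\sh(p)+p\log e\leq-p\log q+q\log e.
$$
This is clear if $pq=0$, and otherwise it is $\ln(q/p)\leq q/p-1$ multiplied by $p\log e$. Take $p=\mu(P)$ and $q=w(P)$, sum over $P\in\cP$, and subtract $\log e$ from both sides.
\end{IEEEproof}

\section{Entropy of the Mixture of Sources}

\subsection{Estimation of the Entropy}

In this section the index $k$ runs over $\{1,\ldots,n\}$ or over $\N$. We first build one alphabet for the mixture out of alphabets for its components.

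\begin{proposition} \label{prop:joint}
Let $\mu=\sum_k a_k\mu_k$, where the $\mu_k$ are probability measures, $a_k>0$ and $\sum_k a_k=1$. For each $k$ let $\cP_k$ be a $\mu_k$-partition. Then there is a $\mu$-partition $\cP\prec\bigcup_k\cP_k$ such that
\begin{equation} \label{eq:joint}
h(\mu;\cP)\leq\sum_k a_kh(\mu_k;\cP_k)+\sum_k\sh(a_k).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Define measurable functions $g_k,g:X\to[0,1]$ by
\begin{equation}
g_k:=\sum_{P\in\cP_k}a_k\mu_k(P)\,\mathbf{1}_P,\qquad g:=\max_k g_k.
\end{equation}
The maximum is attained because $0\leq g_k\leq a_k$ and $\sum_k a_k=1$. Let $A_k$ be the measurable set on which $k$ is the least index with $g_k=g$. Let $\cP$ consist of the nonempty sets $P\cap A_k$, over all $k$ and all $P\in\cP_k$.

These sets are disjoint and cover $\{g>0\}$. The set $\{g=0\}$ is $\mu$-null, since for every $k$ it lies in the $\mu_k$-null set $\{g_k=0\}$. Thus $\cP$ is a $\mu$-partition, and clearly $\cP\prec\bigcup_k\cP_k$.

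On the cell $P\cap A_k$ the function $g$ has the constant value $a_k\mu_k(P)$, and these values add up to at most one. Applying Proposition \ref{prop:gibbs} to them, and then using $g\geq g_k$, we get
\begin{equation} \label{eq:chain}
\begin{split}
h(\mu;\cP)&\leq\int-\log g\,d\mu=\sum_k a_k\int-\log g\,d\mu_k\\
&\leq\sum_k a_k\int-\log g_k\,d\mu_k\\
&=\sum_k a_k\bigl(h(\mu_k;\cP_k)-\log a_k\bigr),
\end{split}
\end{equation}
which is \eqref{eq:joint}.
\end{IEEEproof}

The main theorem follows by taking infima.

\begin{theorem} \label{thm:main}
Let $(\mu_k)$ be a finite or countable family of probability measures on $(X,\Sigma)$, let $a_k\in[0,1]$ satisfy $\sum_k a_k=1$, and put $\mu:=\sum_k a_k\mu_k$. Then for every $\cQ\subset\Sigma$
\begin{equation}
\begin{split}
\sum_k a_kH(\mu_k;\cQ)&\leq H(\mu;\cQ)\\
&\leq\sum_k a_kH(\mu_k;\cQ)+\sum_k\sh(a_k).
\end{split}
\end{equation}
\end{theorem}

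\begin{IEEEproof}
We discard the indices with $a_k=0$, which contribute nothing.

Every $\mu$-partition $\cP\prec\cQ$ is a $\mu_k$-partition for each $k$. Proposition \ref{prop:gibbs}, applied to $\mu_k$ with $w(P)=\mu(P)$, gives
\begin{equation}
\begin{split}
h(\mu;\cP)&=\sum_k a_k\sum_{P\in\cP}-\mu_k(P)\log\mu(P)\\
&\geq\sum_k a_kh(\mu_k;\cP)\geq\sum_k a_kH(\mu_k;\cQ).
\end{split}
\end{equation}
The infimum over $\cP$ yields the lower bound.

The upper bound is trivial if some $H(\mu_k;\cQ)$ is infinite. Otherwise fix $\varepsilon>0$ and choose $\mu_k$-partitions $\cP_k\prec\cQ$ with $h(\mu_k;\cP_k)\leq H(\mu_k;\cQ)+\varepsilon$. The partition from Proposition \ref{prop:joint} is $\cQ$-acceptable, so
\begin{equation}
H(\mu;\cQ)\leq\sum_k a_kH(\mu_k;\cQ)+\sum_k\sh(a_k)+\varepsilon.
\end{equation}
It remains to let $\varepsilon\to0$.
\end{IEEEproof}

Neither bound can be improved. The lower one is an equality when all the $\mu_k$ coincide. The upper one is an equality when the $\mu_k$ are distinct point masses on a countable discrete space and $\cQ$ is the family of singletons.

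\begin{remark}
The fact that random codes do no better than partitions, which is the harder half of \cite[Theorem II.1]{ST}, now becomes a consequence. A random code is a countable decomposition $\mu=\sum_k m_k$ into nonzero measures, with $m_k$ concentrated on some $Q_k\in\cQ$. Put $a_k:=m_k(X)$ and $\mu_k:=m_k/a_k$. The one-element alphabet $\{Q_k\}$ shows that $H(\mu_k;\cQ)=0$. Hence Theorem \ref{thm:main} gives $H(\mu;\cQ)\leq\sum_k\sh(m_k(X))$.
\end{remark}

\subsection{Algorithm for the Joint Coding Alphabet}

For finitely many finite alphabets $\cP_k$, the proof of Proposition \ref{prop:joint} describes the following encoder.

\smallskip
ALGORITHM:
\begin{enumerate}
\item Give each pair $(k,P)$ with $P\in\cP_k$ the weight $a_k\mu_k(P)$.
\item Code a point $x$ by the heaviest pair $(k,P)$ with $x\in P$, breaking ties by the least $k$.
\end{enumerate}
\smallskip

The weights are computed once and never updated. The greedy procedure in Section III-B of the 2011 preprint of \cite{ST} is different: it repeatedly selects the set with the largest remaining $\mu$-measure. The next example shows that this procedure need not satisfy \eqref{eq:joint}. The proof of the main theorem in \cite{ST} does not depend on it.

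\begin{example}
Let $X=\{1,2,3,4\}$, and let $\mu_1=\mu_2$ have masses $0.2,\,0.3,\,0.3,\,0.2$. Take $a_1=0.99$, $a_2=0.01$ and
$$
\cP_1=\{\{1,2\},\{3,4\}\},\quad\cP_2=\{\{1\},\{2,3\},\{4\}\}.
$$
The right-hand side of \eqref{eq:joint} is about $1.08$. Both cells of $\cP_1$ have weight $0.495$, and those of $\cP_2$ have weight at most $0.006$. Our algorithm therefore returns $\cP_1$, with entropy $1$. The greedy procedure selects $\{2,3\}$ first and returns $\cP_2$, with entropy about $1.37$.
\end{example}

\section{R\'enyi Entropy Dimension}

For completeness we recall how the dimension formula for finite mixtures \cite[Theorem IV.1 and Corollary IV.1]{ST} follows. Let $X$ be a metric space, let $\Sigma$ contain the Borel sets, and let $\cB_\delta$ be the family of closed balls of radius $\delta$.

\begin{definition}
We denote by $\udim_E(\mu)$ and $\ldim_E(\mu)$ the upper and lower limits of $H(\mu;\cB_\delta)/(-\log\delta)$ as $\delta\to0$. When they agree, their common value is the \emph{entropy dimension} $\dim_E(\mu)$.
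\end{definition}

\begin{corollary}
Let $\mu=\sum_{k=1}^n a_k\mu_k$ be a finite convex combination of probability measures. Then
\begin{align}
\ldim_E(\mu)&\geq\sum_{k=1}^n a_k\,\ldim_E(\mu_k),\\
\udim_E(\mu)&\leq\sum_{k=1}^n a_k\,\udim_E(\mu_k).
\end{align}
In particular, if each $\dim_E(\mu_k)$ exists, then $\dim_E(\mu)$ exists and equals $\sum_{k=1}^n a_k\dim_E(\mu_k)$.
\end{corollary}

\begin{IEEEproof}
Apply Theorem \ref{thm:main} with $\cQ=\cB_\delta$ for $\delta\in(0,1)$, divide by $-\log\delta$, and let $\delta\to0$. The term $\sum_{k=1}^n\sh(a_k)$ is a finite constant, so it disappears in the limit.
\end{IEEEproof}

\section{Conclusion}

The theorem of \'Smieja and Tabor follows from the Gibbs inequality and the pointwise comparison $\max_j g_j\geq g_k$. The proof constructs the joint alphabet explicitly and applies without change to countable mixtures. It concerns the Shannon entropy only; for the R\'enyi and Tsallis entropies we refer to the majorization arguments of \cite{ST2,Sm}.

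\begin{thebibliography}{11}

\bibitem{Sh}
C. E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol. 27, pp. 379--423, 623--656, 1948.

\bibitem{Re}
A. R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 10, pp. 193--215, 1959.

\bibitem{PRR}
E. C. Posner, E. R. Rodemich, and H. Rumsey, Jr., ``Epsilon entropy of stochastic processes,'' \emph{Ann. Math. Statist.}, vol. 38, no. 4, pp. 1000--1020, 1967.

\bibitem{ST}
M. \'Smieja and J. Tabor, ``Entropy of the mixture of sources and entropy dimension,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 5, pp. 2719--2728, 2012. Numbering refers to the 2011 preprint, arXiv:1110.6027.

\bibitem{ST2}
M. \'Smieja and J. Tabor, ``Weighted approach to R\'enyi entropy,'' arXiv:1204.0075, 2012.

\bibitem{Sm}
M. \'Smieja, ``Weighted approach to general entropy function,'' \emph{IMA J. Math. Control Inform.}, vol. 32, no. 2, pp. 329--341, 2015.

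\bibitem{CT}
T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{CLG}
P. A. Chou, T. Lookabaugh, and R. M. Gray, ``Entropy-constrained vector quantization,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 37, no. 1, pp. 31--42, 1989.

\bibitem{GLL}
R. M. Gray, T. Linder, and J. Li, ``A Lagrangian formulation of Zador's entropy-constrained quantization theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 3, pp. 695--707, 2002.

\bibitem{CFJ}
J. Cardinal, S. Fiorini, and G. Joret, ``Minimum entropy combinatorial optimization problems,'' arXiv:1008.2928, 2010.

\bibitem{ST3}
M. \'Smieja and J. Tabor, ``Partition reduction for lossy data compression problem,'' arXiv:1204.0078, 2012.

\end{thebibliography}

\end{document}
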